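# A short proof of the viscosity approximation theorem for a sequence of quasinonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aoyama and Kohsaka proved strong convergence of the viscosity approximation method in a real Hilbert space for a strongly quasinonexpansive type sequence of mappings that has a common fixed point and satisfies the condition (Z). In their theorem the step sizes lie in $(0,1]$, tend to zero, and have divergent sum. The viscosity mappings agree on the common fixed point set and are contractions with respect to it, with a common constant. We give a short self-contained proof under exactly these hypotheses. It rests on one inequality and needs neither Maingé's lemma, nor Xu's lemma, nor a preliminary bound on the iterates.

**MSC:** 47H09; 47H10; 47J25

**Keywords:** viscosity approximation method; quasinonexpansive mapping; common fixed point; strong convergence

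## 1 Introduction

Let $\{S_n\}$ be a sequence of quasinonexpansive self-mappings of a closed convex set $C$ in a real Hilbert space. The subject of this note is the iteration

$$x_{n+1}=\alpha_n f_n(x_n)+(1-\alpha_n)S_nx_n, \tag{1.1}$$

in which $x_1\in C$, $0<\alpha_n\le 1$, and the mappings $f_n:C\to C$ contract toward their values at the common fixed points of $\{S_n\}$. It is a form of Moudafi's viscosity approximation method [1]. Under the hypotheses recalled in Theorem 3.1 below, Aoyama and Kohsaka [2] showed that $\{x_n\}$ converges strongly to a distinguished common fixed point $w$. Section 3 contains a short proof of their theorem, and Section 4 recalls its consequence for variational inequalities.

The case of one quasinonexpansive mapping was treated by Maingé [3] and by Wongchan and Saejung [4]; see [5, 6] for related results. The proof in [2] follows Aoyama, Kimura, and Kohsaka [7]. It bounds the iterates, derives a recursion for $\|x_n-w\|^2$, and then runs a weak compactness argument twice, once with Maingé's lemma [8] and once with Xu's lemma [9].

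Two ways of shortening such proofs are known. Saejung and Yotkaew [10] and He and Yang [11] move the case distinction into a lemma on real sequences; see [12, Lemma 3.1] for a recent lemma in this spirit. Alternatively, the decrease produced by $S_n$, divided by $\alpha_n$, can be put into the error term of Xu's lemma, a device that we recall from work on split fixed point problems such as [13]. Applied to (1.1), both ways still start with a bound on the iterates and end with a convergence lemma for a perturbed recursion.

We look instead at the steps in which the distance to $w$ fails to shrink at *half* the rate suggested by the contraction constant. At those steps a single inequality, (3.4) below, gives boundedness, asymptotic regularity, and closeness to $w$. The other steps reduce the distance fast enough by definition.

Several ingredients are borrowed. Examining the steps where descent fails is Maingé's idea [8]. Filling the gaps of a subsequence with a common fixed point comes from [7, Lemmas 3.5 and 3.6]. Pairing the iteration with $x_{n+1}-w$ is standard; compare [14]. Recursions with a maximum, like (3.3), occur in Dvoretzky's work on stochastic approximation [15]. Our contribution is the choice of the exceptional steps and the observation that (3.4) then carries the whole proof.

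## 2 Preliminaries

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, $I$ is the identity, and $\mathbb N=\{1,2,\dots\}$. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. A limit *along* an infinite set $J\subset\mathbb N$ is a limit as $n\to\infty$ with $n\in J$.

We use the terminology of [2]. A mapping $S:C\to C$ is *quasinonexpansive* if its fixed point set $\operatorname{Fix}(S)$ is nonempty and $\|Sx-p\|\le\|x-p\|$ for $x\in C$ and $p\in\operatorname{Fix}(S)$. Consider mappings $S_n,f_n:C\to C$ with $F=\bigcap_{n}\operatorname{Fix}(S_n)\ne\emptyset$, and a number $\theta\in[0,1)$.

- $\{S_n\}$ is *strongly quasinonexpansive type* if every $S_n$ is quasinonexpansive and $S_nz_n-z_n\to0$ for each bounded sequence $\{z_n\}\subset C$ that satisfies $\|z_n-p\|-\|S_nz_n-p\|\to0$ for some $p\in F$.
- $\{S_n\}$ satisfies the *condition* (Z) if $F$ contains all weak cluster points of each bounded sequence $\{z_n\}\subset C$ with $S_nz_n-z_n\to0$.
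- $f_n$ is a *$\theta$-contraction with respect to $F$* if $\|f_n(x)-f_n(p)\|\le\theta\|x-p\|$ for $x\in C$ and $p\in F$.
- $\{f_n\}$ is *stable on $F$* if $f_n(p)=f_1(p)$ for $n\in\mathbb N$ and $p\in F$.

We need only three textbook facts; see [16]. The first is the Banach contraction principle. The second is that a bounded sequence in $H$ has a weakly convergent subsequence. The third is that the metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive and that, for $u\in H$ and $w\in D$,

$$w=P_D(u)\iff\langle p-w,u-w\rangle\le0\quad\text{for all }p\in D. \tag{2.1}$$

The next lemma is known [2, 17] and serves only to define the limit point.

**Lemma 2.1** *If every $S_n$ is quasinonexpansive, $F\neq\emptyset$, and $f_1$ is a $\theta$-contraction with respect to $F$, then $F$ is closed and convex, and $P_F\circ f_1$ has exactly one fixed point.*

*Proof* A point $p\in C$ lies in $F$ if and only if $\|S_nx-p\|\le\|x-p\|$ for all $n\in\mathbb N$ and $x\in C$; for sufficiency take $x=p$. Each such inequality is equivalent to $2\langle x-S_nx,p\rangle\le\|x\|^2-\|S_nx\|^2$, so $F$ is closed and convex. The Banach contraction principle now applies to the $\theta$-contraction $P_F\circ f_1:F\to F$. □

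## 3 Strong convergence of the viscosity iteration

Our aim here is the main theorem of [2], with its hypotheses unchanged.

**Theorem 3.1** ([2, Theorem 3.1]) *Let $C$ be a nonempty closed convex set in a real Hilbert space, and let $S_n,f_n:C\to C$ for $n\in\mathbb N$. Assume that*

- *$F=\bigcap_n\operatorname{Fix}(S_n)$ is nonempty, and $\{S_n\}$ is strongly quasinonexpansive type and satisfies the condition* (Z);
- *$\{f_n\}$ is stable on $F$ and, for some $\theta\in[0,1)$, consists of $\theta$-contractions with respect to $F$;*
- *$\alpha_n\in(0,1]$, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$.*

*Then, for every $x_1\in C$, the iterates* (1.1) *converge strongly to the unique fixed point $w\in F$ of $P_F\circ f_1$.*

The point $w$ exists by Lemma 2.1. We fix some notation, prove one lemma, and deduce the theorem. Put

$$u=f_1(w),\qquad c=\frac{1-\theta}{2},\qquad d_n=\|x_n-w\|,\qquad g_n=d_n-\|S_nx_n-w\|.$$

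Quasinonexpansiveness gives $g_n\ge0$. Since $f_n(w)=u$,

$$\|f_n(x_n)-u\|\le\theta d_n\quad\text{for all }n\in\mathbb N, \tag{3.1}$$

and since $w=P_F(u)$,

$$\langle p-w,u-w\rangle\le0\quad\text{for all }p\in F. \tag{3.2}$$

**Lemma 3.2** *Under the assumptions of Theorem* 3.1, *for each $\varepsilon>0$, all but finitely many $n$ satisfy*

$$d_{n+1}\le\max\{\varepsilon,\,(1-c\alpha_n)d_n\}. \tag{3.3}$$

*Proof* Suppose that (3.3) fails on an infinite set $J$. For $n\in J$, take the inner product of

$$x_{n+1}-w=\alpha_n\bigl(f_n(x_n)-u\bigr)+(1-\alpha_n)(S_nx_n-w)+\alpha_n(u-w)$$

with the unit vector $(x_{n+1}-w)/d_{n+1}$. By the Cauchy–Schwarz inequality and (3.1),

$$(1-c\alpha_n)d_n<d_{n+1}\le\alpha_n\theta d_n+(1-\alpha_n)(d_n-g_n)+\alpha_n\frac{\langle x_{n+1}-w,u-w\rangle}{d_{n+1}}.$$

As $\theta=1-2c$, rearranging and dividing by $\alpha_n$ gives

$$c\,d_n+\frac{1-\alpha_n}{\alpha_n}\,g_n\le\frac{\langle x_{n+1}-w,u-w\rangle}{d_{n+1}}\le\|u-w\|\qquad(n\in J). \tag{3.4}$$

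Both terms on the left are nonnegative. Hence $\{x_n\}_{n\in J}$ is bounded and, because $\alpha_n\to0$, we have $g_n\to0$ along $J$.

Set $z_n=x_n$ for $n\in J$ and $z_n=w$ otherwise. Then $\{z_n\}$ is bounded and $\|z_n-w\|-\|S_nz_n-w\|\to0$. Since $\{S_n\}$ is strongly quasinonexpansive type, $S_nz_n-z_n\to0$. Choose an infinite set $K\subset J$ along which $x_n=z_n$ converges weakly, say to $p$. By the condition (Z), $p\in F$.

Along $K$, the points $f_n(x_n)$ are bounded by (3.1), so

$$x_{n+1}-x_n=\alpha_n\bigl(f_n(x_n)-x_n\bigr)+(1-\alpha_n)(S_nx_n-x_n)\to0.$$

Thus, along $K$, we have $x_{n+1}\rightharpoonup p$ and $\liminf d_n=\liminf d_{n+1}\ge\varepsilon$. Now (3.4) and (3.2) yield the contradiction

$$c\,\varepsilon^2\le\liminf_{n\in K}c\,d_nd_{n+1}\le\lim_{n\in K}\langle x_{n+1}-w,u-w\rangle=\langle p-w,u-w\rangle\le0.\qquad\square$$

*Proof of Theorem 3.1* Given $\varepsilon>0$, choose $N$ such that (3.3) holds for $n\ge N$. Since $0<1-c\alpha_n<1$, induction gives

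$$d_{n+1}\le\max\Bigl\{\varepsilon,\ d_N\prod_{k=N}^{n}(1-c\alpha_k)\Bigr\}\qquad(n\ge N).$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. Hence $d_n\le\varepsilon$ for all large $n$, and so $x_n\to w$. □

**Remark 3.3** The argument above replaces Lemmas 2.3, 2.4, 2.6–2.9, and 3.2–3.4 of [2], together with the final proof there. The shorter methods described in Section 1 take four steps when applied to Theorem 3.1:

1. an induction showing that $\{x_n\}$ is bounded;
2. a separate estimate of the form $d_{n+1}^2\le(1-\beta_n)d_n^2+\beta_n\delta_n$;
3. a weak compactness argument controlling $\limsup\delta_n$, on the whole sequence or on suitable subsequences;
4. a convergence lemma for this recursion, such as those of [9–11].

The present proof keeps one weak compactness argument. The first step disappears, because boundedness is needed only on $J$, where (3.4) supplies it. The second is replaced by the Cauchy–Schwarz inequality, with no squares to expand. The fourth reduces to $\prod_k(1-c\alpha_k)=0$.

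For a single mapping the theorem takes the following form. Call $S$ *strongly quasinonexpansive* if the constant sequence $S_n=S$ is strongly quasinonexpansive type. Call $I-S$ *demiclosed at $0$* if $z_n\in C$, $z_n\rightharpoonup p$, and $z_n-Sz_n\to0$ together imply $Sp=p$.

**Corollary 3.4** ([2, Corollary 3.5]) *Take $C$ and $\{\alpha_n\}$ as in Theorem* 3.1. *Let $S:C\to C$ be strongly quasinonexpansive with $I-S$ demiclosed at $0$, and let $f:C\to C$ be a $\theta$-contraction with respect to $\operatorname{Fix}(S)$, where $0\le\theta<1$. Then, for every $x_1\in C$, the iterates $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Sx_n$ converge strongly to the unique fixed point of $P_{\operatorname{Fix}(S)}\circ f$.*

*Proof* Demiclosedness, applied to weakly convergent subsequences, gives the condition (Z) for $S_n=S$. Use Theorem 3.1 with $f_n=f$. □

## 4 Application to a variational inequality

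For completeness, we recall how Theorem 3.1 gives convergence of the hybrid steepest descent method [18]. Both the result and its deduction are due to Aoyama and Kohsaka.

**Problem 4.1** Let $F\subset H$ be nonempty, closed, and convex. Let $A:H\to H$ satisfy

$$\langle x-y,Ax-Ay\rangle\ge\kappa\|x-y\|^2,\qquad\|Ax-Ay\|\le\eta\|x-y\|$$

for all $x,y\in H$, where $\kappa,\eta>0$ and $\eta^2<2\kappa$. One seeks $z\in F$ with $\langle y-z,Az\rangle\ge0$ for every $y\in F$.

**Theorem 4.2** ([2, Theorem 4.3]) *Take $\{S_n\}$, $F$, and $\{\alpha_n\}$ as in Theorem* 3.1 *with $C=H$, and take $A$ as in Problem* 4.1. *Then the problem has exactly one solution, and for every $x_1\in H$ this solution is the strong limit of the iterates*

$$x_{n+1}=S_nx_n-\alpha_nAS_nx_n. \tag{4.1}$$

*Proof* Choose $\theta\in[0,1)$ with $\theta^2\ge1-2\kappa+\eta^2$. Expanding the square of the norm shows that $I-A$ is $\theta$-Lipschitz. Put $f_n=(I-A)S_n$, so that (4.1) becomes (1.1). For $p\in F$ and $x\in H$ we have $f_n(p)=p-Ap$ and

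$$\|f_n(x)-f_n(p)\|\le\theta\|S_nx-p\|\le\theta\|x-p\|.$$

By Theorem 3.1, $\{x_n\}$ converges strongly to the unique $w\in F$ with $w=P_F(w-Aw)$. By (2.1), this equation says exactly that $w$ solves Problem 4.1. □
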